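# Anchored projection and contraction algorithms at relaxation factor two: divergence, a sharp margin, and a separation of the twin methods

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Halpern's anchoring makes the iteration of a nonexpansive reflection converge. We ask whether it does the same for the two inertial projection and contraction algorithms of Tan and Li, whose relaxation factor is confined to $(0,2)$. It does not. Let $\theta_n$ be the anchoring weights and $\gamma_n\le 2$ the relaxation factors. Under the usual assumptions, both algorithms converge strongly if $\theta_n=o(2-\gamma_n)$. If $2-\gamma_n=O(\theta_n)$, and regular parameter sequences are started at a sufficiently late index, each algorithm fails on a strongly convex problem in the plane. Each also fails on a monotone problem in $\mathbb R^5$, where even the projected points stay away from the solution. At factor two the algorithms separate. For slowly varying weights, one converges for affine cocoercive operators under a spectral condition on the limiting step size, while the other approaches a 3-cycle on an explicit problem of that kind. Finally, a different placement of the anchor gives strong convergence at factor two for all monotone Lipschitz operators, again for slowly varying weights.

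**KEYWORDS** Variational inequality problem; projection and contraction method; subgradient extragradient method; Halpern iteration; reflection

**MATHEMATICS SUBJECT CLASSIFICATIONS** 47J20; 47J25; 65K15

## 1. Introduction

This paper studies two adaptive projection algorithms when their relaxation factor reaches the end of its admissible range. Given a nonempty closed convex set $C$ in a real Hilbert space $\mathcal H$ and a mapping $A:\mathcal H\to\mathcal H$, we consider the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0,\quad\forall x\in C. \tag{VIP}$$

We write $\mathrm{VI}(C,A)$ for its set of solutions.

Projection and contraction methods [1–3] use one projection onto $C$ to find a hyperplane that separates the current point from the solutions. They then move $\gamma$ times the distance to that hyperplane. A twin method takes an extragradient step with the same step length. Cai, Gu and He [4] proved an ergodic bound for both, with a constant proportional to $1/\gamma$. Dong, Jiang and Gibali [5] replaced the second projection of the twin by the half-space projection of [6]. The step length has recently been interpreted as a Polyak step [7].

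Tan and Li [8] added inertia, non-monotonic step sizes and an anchor at the origin to both methods. We state their algorithms together and let the relaxation factor vary.

---

**Algorithm 1.1** The algorithms of Tan and Li [8]

**Initialization:** Take $\tau\ge0$, $\lambda_1>0$, $\nu\in(0,1)$ and $x_0,x_1\in\mathcal H$.

**Step 1.** With $\tau_n=\min\{\tau,\epsilon_n/\|x_n-x_{n-1}\|\}$, set
$$w_n=(1-\theta_n)\big(x_n+\tau_n(x_n-x_{n-1})\big).$$

**Step 2.** Set $y_n=P_C(w_n-\lambda_nAw_n)$, $s_n=w_n-y_n$, and
$$\lambda_{n+1}=\min\Big\{\frac{\nu\delta_n\|s_n\|}{\|Aw_n-Ay_n\|},\ \xi_n\lambda_n+\rho_n\Big\}. \tag{1}$$

**Step 3.** Set
$$v_n=s_n-\lambda_nAw_n,\qquad \eta_n=v_n+\lambda_nAy_n,\qquad d_n=\frac{\langle s_n,\eta_n\rangle}{\|\eta_n\|^2},$$
and $H_n=\{x:\langle v_n,x-y_n\rangle\le0\}$. Use one of the following updates throughout:
$$x_{n+1}=w_n-\gamma_nd_n\eta_n, \tag{PC}$$
$$x_{n+1}=P_{H_n}(w_n-\gamma_n\lambda_nd_nAy_n). \tag{SE}$$

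---

In Steps 1 and 2, a quotient with zero denominator is $+\infty$. We put $d_n=1$ if $\eta_n=0$. We omit the stopping test $w_n=y_n$, which gives $x_{n+1}=w_n$ under these conventions.

In the notation of [8], $\lambda_n=\beta\chi_n$ and $\nu=\beta\mu$, and $\rho_n$ is rescaled by $\beta$. Their Algorithm 3.2 is (PC) with $\gamma_n=\sigma$, and their Algorithm 3.1 is (SE) with $\gamma_n=\sigma/\beta$. Their restrictions $\sigma<2$ and $\beta>\sigma/2$ therefore both say that $\gamma_n$ is a constant below two. Most of their experiments run (SE) at $\gamma_n=1.875$.

At $\gamma_n=2$, the update (PC) is a reflection in the separating hyperplane. There is good reason to expect the anchor to make this value admissible. Halpern's iteration [9] converges for every nonexpansive mapping with a fixed point if $\theta_n\to0$, $\sum\theta_n=\infty$ and $\theta_{n+1}/\theta_n\to1$ [10], although the first two conditions alone do not suffice [11]. Anchored splitting methods exploit this by using full reflections [12,13]. The reflection in (PC), however, is only known to be quasi-nonexpansive, and the standard theory for such mappings uses strict averaging [14]. This leads to our question.

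*Does the anchor make the factor two admissible, and is the answer the same for both updates?*

We know of no earlier answer for these algorithms. Our contributions are as follows.

1. Both updates can fail when $2-\gamma_n=O(\theta_n)$, for regular parameter sequences started late enough. This happens even for a strongly convex function of two variables. For monotone operators, $\{y_n\}$ can fail as well (Theorem 3.2).
2. The margin $\theta_n=o(2-\gamma_n)$ is sufficient, by a routine argument (Theorem 3.1). The counterexamples show that it is sharp (Corollary 3.1). Sharp thresholds for other viscosity iterations appear in [15].
3. For slowly varying weights, (SE) needs no margin if $A$ is affine and cocoercive and the limiting step size satisfies a spectral condition (Theorem 3.3). This is false for (PC), as an explicit example with $\nu\ge2/3$ shows (Theorem 4.1).
4. For slowly varying weights and monotone Lipschitz operators, moving the anchor makes both updates converge at factor two (Theorem 3.4).

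Section 2 collects two auxiliary facts. Section 3 contains the convergence and divergence theorems, Section 4 gives the example separating the updates, and Section 5 lists what remains open.

## 2. Preliminaries

An operator $A$ is called

1. *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$;
3. *cocoercive* if $\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2$ for some $c>0$ and all $x,y$.

The metric projection satisfies $\langle x-P_Cx,p-P_Cx\rangle\le0$ for $p\in C$. In particular, $C\subset H_n$. If $A$ is continuous and pseudomonotone, then $\mathrm{VI}(C,A)$ is closed and convex. From now on, $x^*$ denotes its element of minimum norm.

**Lemma 2.1** ([16, Theorem 23.44]). *Let $A$ be monotone and continuous, with $\mathrm{VI}(C,A)\neq\emptyset$. For $\alpha>0$, the set $\mathrm{VI}(C,A+\alpha I)$ consists of one point $p_\alpha$, and $p_\alpha\to x^*$ as $\alpha\to0$.*

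**Lemma 2.2.** *Let $\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$. Let $\{a_n\}$ and $\{c_n\}$ be bounded real sequences with $a_{n+1}\le(1-\theta_n)a_n+\theta_nc_n$ for large $n$. Then $\limsup a_n\le\limsup c_n$. If also $\theta_{n+1}/\theta_n\to1$, then for every integer $P\ge1$,*
$$\limsup_{n\to\infty}a_n\le\limsup_{m\to\infty}\bar c_m,\qquad \bar c_m:=\frac1P\sum_{n=m}^{m+P-1}c_n.$$

*Proof.* The first assertion is [10, Lemma 2.5], applied to the positive part of $a_n-\limsup c_n$. For the second, $P$ iterations give
$$a_{m+P}\le(1-P\theta_m)a_m+P\theta_m(\bar c_m+o(1)).$$
The series $\sum\theta_m$ diverges on each residue class modulo $P$, so the first assertion applies on each class. ∎

## 3. Main results

We use the following conditions.

- **(C1)** $C$ is nonempty, closed and convex, and $\mathrm{VI}(C,A)\ne\emptyset$.
- **(C2)** $A$ is $L$-Lipschitz on $\mathcal H$. It is either monotone, or pseudomonotone and sequentially weakly continuous on $C$.
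- **(C3)** $\delta_n\ge1$, $\delta_n\to1$, $\xi_n\ge1$, $\rho_n\ge0$, and $\sum(\xi_n-1+\rho_n)<\infty$.
- **(C4)** $\theta_n\in(0,1)$, $\theta_n\to0$, $\sum\theta_n=\infty$, and $0<\epsilon_n=o(\theta_n)$.
- **(C5)** $\inf\gamma_n>0$ and $\gamma_n\le2$.
- **(C6)** $\theta_{n+1}/\theta_n\to1$.
- **(C7)** $\xi_n-1+\rho_n=O(\theta_n)$.

**Remark 3.1.** Conditions (C1)–(C4) come from [8]. All the power sequences proposed in [8, Remark 3.1(iii)] satisfy the regularity conditions (C6) and (C7). Our results concern the exact length $d_n$ of Step 3. The smaller length used in [17] does not in general give a reflection at factor two.

### 3.1. A sufficient margin

The next lemma restates [8, Lemmas 3.1 and 3.2, Remarks 3.1(ii) and 3.2]. Part (i) uses only (1) and Lipschitz continuity, and part (ii) uses only Step 2.

**Lemma 3.1.** *Suppose that (C1)–(C3) hold.*

*(i) The step sizes converge to some $\lambda_\infty>0$. There is $\kappa<1$ such that $\lambda_n\|Aw_n-Ay_n\|\le\kappa\|s_n\|$ for large $n$.*

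*(ii) If $w_{n_k}\rightharpoonup p$ and $s_{n_k}\to0$, then $p\in\mathrm{VI}(C,A)$.*

Part (i) says that $\|s_n-\eta_n\|\le\kappa\|s_n\|$. Hence, for large $n$,
$$\|\eta_n\|\ge(1-\kappa)\|s_n\|,\qquad \tfrac12\le d_n\le(1-\kappa)^{-1}. \tag{2}$$

The following estimate is essentially that of [4,5]. We retain a term that will be needed in Theorem 3.3.

**Lemma 3.2.** *Let $A$ be any operator, and suppose that $d_n\ge0$ and $\gamma_n>0$. For every $p\in C$,*
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\gamma_n(2-\gamma_n)d_n^2\|\eta_n\|^2-2\gamma_nd_n\lambda_n\langle Ay_n,y_n-p\rangle-\Gamma_n. \tag{3}$$
*Here $\Gamma_n=0$ for (PC). For (SE), it is the sum of two nonnegative terms,*
$$\Gamma_n=\|x_{n+1}-w_n+\gamma_nd_n\eta_n\|^2+2\gamma_nd_n\langle v_n,y_n-x_{n+1}\rangle.$$

*Proof.* For (PC), expand the square and use
$$\langle\eta_n,w_n-p\rangle=d_n\|\eta_n\|^2+\langle\eta_n,y_n-p\rangle\ge d_n\|\eta_n\|^2+\lambda_n\langle Ay_n,y_n-p\rangle.$$
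For (SE), the inclusion $p\in H_n$ gives
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-\|x_{n+1}-w_n\|^2-2\gamma_nd_n\lambda_n\langle Ay_n,x_{n+1}-p\rangle.$$
Insert the identity
$$\lambda_n\langle Ay_n,x_{n+1}-y_n\rangle=d_n\|\eta_n\|^2+\langle\eta_n,x_{n+1}-w_n\rangle+\langle v_n,y_n-x_{n+1}\rangle \tag{4}$$
and complete the square. The last term is nonnegative because $x_{n+1}\in H_n$. ∎

Assume (C1)–(C5), and put
$$a_n=\|x_n-x^*\|^2,\qquad b_n=2\langle x^*,x^*-w_n\rangle,\qquad D_n=\|w_n-x^*\|^2-\|x_{n+1}-x^*\|^2.$$
Pseudomonotonicity, (2) and (3) give $D_n\ge c(2-\gamma_n)\|s_n\|^2\ge 0$ for large $n$, with $c>0$. Consequently, for large $n$,
$$\|x_{n+1}-x^*\|\le(1-\theta_n)\|x_n-x^*\|+\theta_n(\|x^*\|+1).$$
All the sequences are therefore bounded, and $w_n-x_n\to0$. Applying $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ to Step 1 yields
$$a_{n+1}\le(1-\theta_n)a_n+\theta_n(b_n+o(1))-D_n. \tag{5}$$
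By Lemma 3.1(ii) and the minimality of $\|x^*\|$, for each $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,
$$\|s_n\|\le\delta\quad\Longrightarrow\quad b_n\le\varepsilon. \tag{6}$$
We write $\bar b=1+\sup|b_n|$.

**Theorem 3.1.** *Suppose that (C1)–(C5) hold and $(2-\gamma_n)/\theta_n\to\infty$. Then $x_n\to x^*$ for both updates.*

*Proof.* By (5), Lemma 2.2 applies with $c_n=b_n+o(1)-\min\{D_n/\theta_n,\bar b\}$. Along indices with $\|s_n\|>\delta$, we have $D_n/\theta_n\to\infty$. At the other indices, (6) applies. Thus $\limsup c_n\le\varepsilon$ for every $\varepsilon>0$. ∎

### 3.2. Divergence without the margin

A reflection can move around $x^*$ at a constant distance while staying, on average, on the side that faces the anchor. The anchor then pushes the iterates away from $x^*$ whenever they come close. The next two lemmas make this precise.

To *start at index $n_0$* means to choose $x_{n_0-1}$ and $x_{n_0}$, give $\lambda_{n_0}$ the prescribed initial value, and iterate for $n\ge n_0$. This amounts to shifting the parameter sequences, which preserves (C3)–(C7). Below, $V$ is a Euclidean space.

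**Lemma 3.3.** *Let $F_\lambda:W\to V$ be positively homogeneous and norm-preserving on an open cone $W\subset V\setminus\{0\}$, and smooth in $(\lambda,w)$ for $\lambda$ near $1$. Let $q\in V$, and let $\omega_1,\dots,\omega_P\in W$ be a cycle of unit vectors for $F_1$ such that*
$$\big\|D(F_1^P)(\omega_1)|_{\omega_1^\perp}\big\|<1,\qquad \varrho:=\frac1P\sum_{j=1}^P\langle q,\omega_j\rangle>0.$$
*Assume (C4) and (C6), and fix $K>0$. There is a nonempty open set $U\subset\{w\in W:\|w\|<\|q\|\}$ with the following property. Suppose that $n_0$ is sufficiently large, $\sup_{n\ge n_0}|\lambda_n-1|$ is sufficiently small, $w_{n_0}\in U$, and*
$$\|w_{n+1}-(1-\theta_{n+1})F_{\lambda_n}(w_n)-\theta_{n+1}q\|\le K(\theta_n\|w_n\|+\epsilon_{n+1}) \tag{7}$$
*whenever $n\ge n_0$ and $w_n\in W$. Then $w_n\in W$ for all $n\ge n_0$, and $\inf_{n\ge n_0}\|w_n\|>0$.*

*Proof.* Choose a small closed spherical cap $Z$ about $\omega_1$ on which $F_1^P$ is a strict contraction. We may assume that $F_1^j(Z)\subset W$ for $0\le j\le P$, and that
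$$\frac1P\sum_{j=1}^P\langle q,F_1^j(\omega)\rangle\ge\frac{3\varrho}4\qquad(\omega\in Z).$$
Put $r=\varrho/(4(1+K))$ and $\Omega=\{w:\|w\|\ge r,\ w/\|w\|\in Z\}$. In this proof, $o(1)$ denotes quantities that are uniformly small when $n_0$ is large and $\sup|\lambda_n-1|$ is small.

Let $w_n\in\Omega$. By (7),
$$w_{n+j}=F_1^j(w_n)+o(1)\|w_n\|\qquad(1\le j\le P).$$
These points lie in $W$, and the direction of $w_{n+P}$ lies in $Z$. If $\|w_n\|\ge2r$, then $\|w_{n+P}\|\ge r$. Otherwise, at each of the $P$ steps, take the inner product of $w_{k+1}$ with the unit vector $F_{\lambda_k}(w_k)/\|w_k\|$. Summing the resulting bounds gives
$$\|w_{n+P}\|-\|w_n\|\ge P\theta_n\big(\tfrac34\varrho-2(1+K)r-o(1)\big)>0.$$
Thus $w_{n+P}\in\Omega$. Since $r<\|q\|$, we can take $U=\operatorname{int}\Omega\cap\{\|w\|<\|q\|\}$. ∎

The update (SE) generally reduces the distance to $x^*$, so it requires a different trapping region.

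**Lemma 3.4.** *Let $F_\lambda(w)\in V$ and $\psi_\lambda(w)\in\mathbb R$ be smooth near $(\lambda,w)=(1,\bar w)$, with*
$$\|F_\lambda(w)\|^2=\|w\|^2-\psi_\lambda(w)^2. \tag{8}$$
*Let $\bar w(\lambda)$ be a smooth curve of fixed points of $F_\lambda$ with $\bar w(1)=\bar w$. Put $J=DF_1(\bar w)$, let $e\in V$, and assume that*

*(i) $\langle e,\bar w\rangle>0$;*

*(ii) $\|J|_{\bar w^\perp}\|<1$;*

*(iii) $D\psi_1(\bar w)f\ne0$ whenever $Jf=f\ne0$.*

*Given $K>0$ and a neighbourhood $W$ of $\bar w$, there are $\Lambda,\bar\theta>0$ and sets $\Omega_\lambda\subset W$ with nonempty interior such that*
$$w\in\Omega_\lambda,\quad \|w'-F_\lambda(w)-\theta\Lambda e\|+|\lambda'-\lambda|\le K\theta\quad\Longrightarrow\quad w'\in\Omega_{\lambda'},$$
*provided that $0<\theta\le\bar\theta$ and $|\lambda-1|,|\lambda'-1|\le\bar\theta$.*

*Proof.* By (8), $\psi_\lambda(\bar w(\lambda))=0$ and $\langle\bar w,J\,\cdot\,\rangle=\langle\bar w,\cdot\,\rangle$. So $J$ preserves $\bar w^\perp$, and by (ii) it has a fixed vector $f\notin\bar w^\perp$. Let $\pi$ be the projection onto $\bar w^\perp$ along $f$. The functions
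$$h=\|w\|^2-\|\bar w(\lambda)\|^2,\qquad g=\pi(w-\bar w(\lambda))$$
are local coordinates depending smoothly on $\lambda$. In them, every $F_\lambda$ fixes the origin, and the derivative of $F_1$ there is $\operatorname{diag}(1,J|_{\bar w^\perp})$.

By (iii), there are $c,K_0>0$ such that, near the origin and for $\lambda$ near $1$,
$$c|h|-K_0\|g\|\le|\psi|\le K_0(|h|+\|g\|). \tag{9}$$
Fix $\vartheta\in(\|J|_{\bar w^\perp}\|,1)$. Put $\alpha=c/(4K_0)$ and $\iota=\tfrac12(1-\vartheta)\min\{\alpha,1\}$. Shrink the neighbourhood so that the $g$-coordinate of $F_\lambda(w)$ has norm at most $\vartheta\|g\|+\iota|h|$, and so that $\langle e,F_\lambda(w)\rangle\ge\frac12\langle e,\bar w\rangle$.

Let $(h',g')$ be the coordinates of $w'$ at the parameter $\lambda'$. Convexity of the squared norm gives
$$h'\ge h-\psi^2+\theta(\Lambda\langle e,\bar w\rangle-K'),$$
where $K'$ does not depend on $\Lambda$. Fix $\Lambda$ so that the last bracket is at least $1$. Then there is $K_1\ge1$ such that, for small $\theta$,
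$$h-\psi^2+\theta\le h'\le h-\psi^2+K_1\theta,\qquad \|g'\|\le\vartheta\|g\|+\iota|h|+K_1\theta. \tag{10}$$

Define
$$\Omega_\lambda=\{0\le h\le\delta,\ \ \|g\|\le K_1h,\ \ \|g\|\le\alpha\delta\}.$$
Choose $\delta>0$ so small that these sets lie in $W$ and in the above neighbourhood, and that $K_0^2(1+K_1)^2\delta\le(1-\vartheta)/2$. We check the defining inequalities for $w'$.

- By (9), $\psi^2\le\frac12(1-\vartheta)h$. Hence $K_1h'\ge\frac12(1+\vartheta)K_1h+K_1\theta\ge\|g'\|$. In particular, $h'\ge0$.
- By (10), $\|g'\|\le\frac12(1+\vartheta)\alpha\delta+K_1\theta\le\alpha\delta$ for small $\theta$.
- If $h\le\delta/2$, then $h'\le\delta$ for small $\theta$. If $h>\delta/2$, then $|\psi|\ge c\delta/4$ by (9), so $h'\le h$ for small $\theta$. ∎

We can now prove the main result.

**Theorem 3.2.** *Suppose that (C3)–(C7) hold and $2-\gamma_n=O(\theta_n)$. Fix $\tau$, $\nu$, the initial step size, and either update. There are problems of each of the following kinds, with a unique solution $x^*$:*

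*(a) $\mathcal H=\mathbb R^2$, $C$ is congruent to a quadrant, and $A$ is the Lipschitz gradient of a strongly convex function;*

*(b) $\mathcal H=\mathbb R^5$, $C$ is a translated closed convex cone, and $A$ is monotone and Lipschitz.*

*For these problems and every sufficiently large starting index, a nonempty open set of initial pairs gives $\liminf\|x_n-x^*\|>0$. In case (b), it also gives $\liminf\|y_n-x^*\|>0$.*

*Proof.* Rescaling $A$, $\lambda_n$ and $\rho_n$, we take the initial step size to be $1$. We use coordinates centred at the solution. The anchor becomes $q=-x^*$, which we can choose freely by translating the problem. Step 1 of the algorithm gives
$$\|w_{n+1}-(1-\theta_{n+1})x_{n+1}-\theta_{n+1}q\|\le\epsilon_{n+1}. \tag{11}$$
The map from the initial pair to $w_{n_0}$ is continuous and onto, and $w_n-x_n\to0$. It therefore suffices to trap $\{w_n\}$ away from zero for an open set of values of $w_{n_0}$, and in case (b) to keep $\{y_n\}$ away from zero too.

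**The problems.** Fix $0<a<\nu/4$. In case (b), write $w=(u,z,t)\in\mathbb C\times\mathbb C\times\mathbb R$, and put
$$e=(0,0,1),\qquad C=\{|z|\le-t\},\qquad E=\{z=0,\ t=0\},\qquad \varphi(w)=t\sqrt{|z|^2+t^2}.$$
For small $\varepsilon>0$ and some $N\ge8$, let $Aw=Bw-Ne$, where
$$Bw=\big(iau-\varepsilon z,\ (a^2+2ia)z+\varepsilon u,\ at\big)+\varepsilon\nabla\varphi(w).$$
In case (a), delete $u$, take $z$ real and $E=\{0\}$, and use
$$B=\nabla\big(\tfrac12a^2z^2+\tfrac12at^2+\varepsilon\varphi\big).$$

The map $\nabla\varphi$ is positively homogeneous and smooth for $(z,t)\ne0$, so it is Lipschitz. For small $\varepsilon$, the Lipschitz constant of $B$ thus satisfies $L<\nu$, and
$$\langle Bw-Bw',w-w'\rangle\ge\tfrac12a^2\big(|z-z'|^2+|t-t'|^2\big).$$
The point $0$ is a solution. Any solution has $\langle Bw,w\rangle\le Nt\le0$, hence $z=0$ and $t=0$. It then has $iau=0$. So the solution is unique.

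The first term in (1) is at least $\nu/L>1$. For large $n_0$, it follows that $\lambda_{n+1}=\xi_n\lambda_n+\rho_n$ for all $n\ge n_0$. Hence $\sup_{n\ge n_0}|\lambda_n-1|\to0$ as $n_0\to\infty$, and $\lambda_{n+1}-\lambda_n=O(\theta_n)$. Also $\lambda_nL<1$, so (3) holds at every step.

**The reflection.** Let $\|w\|\le2$ and let $\lambda$ be near $1$. Since $\|w-\lambda Bw\|\le4$ and $N\ge 8$, the $(z,t)$-part of $w-\lambda Aw$ lies in the polar cone $\{|z|\le t\}$. Therefore
$$y=P_E(w-\lambda Bw),\qquad v=v^0+\lambda Ne,\qquad v^0=P_{E^\perp}(w-\lambda Bw). \tag{12}$$
We have $\langle v,y\rangle=\langle Ay,y\rangle=0$, so $\langle\eta,y\rangle=0$. Thus $\|d\eta\|\le\|w\|$, and
$$w-\gamma d\eta=R_\lambda(w)+(2-\gamma)d\eta,\qquad R_\lambda(w):=w-2\frac{\langle w,\eta\rangle}{\|\eta\|^2}\eta. \tag{13}$$
Here $\eta=w-y-\lambda(Bw-By)$. These formulas define a positively homogeneous, norm-preserving map $R_\lambda$ that does not depend on $N$.

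Multiplication of $(u,z)$ by a scalar of modulus one (by $\pm1$ in case (a)) preserves $C$, fixes $e$ and commutes with $A$. It therefore commutes with both updates. We remove this symmetry by the map
$$\Pi(u,z,t)=(u\bar z/|z|,\ |z|,\ t),$$
which takes values in $V=\{z\in\mathbb R\}$. This map preserves norms, is positively homogeneous, and commutes with translations along $e$. It is locally $2$-Lipschitz where $|u|<|z|$. Put $F_\lambda=\Pi\circ R_\lambda$. Near $\omega^0=(0,1,0)\in V$, it is smooth in $(\varepsilon,\lambda,w)$, because $B$ is linear on $E$.

**An attracting ray.** At $\varepsilon=0$ and $\lambda=1$, we have $\eta=(\mu_1u,\mu_0z,\mu_2t)$, where
$$\mu_1=a^2+ia,\qquad \mu_2=1-a,\qquad \mu_0=\begin{cases}1-a^2&\text{in case (a)},\\ 1-a^2-2ia&\text{in case (b)}.\end{cases}$$
At $\omega^0$, the step length is $d^0=\operatorname{Re}(1/\mu_0)$, and its derivative in $w$ vanishes. The numbers $m_j=1-2d^0\mu_j$ satisfy
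$$|m_j|^2=1-4d^0|\mu_j|^2\big(\operatorname{Re}(1/\mu_j)-d^0\big).$$
In case (a), $d^0=1/(1-a^2)<1/\mu_2$. In case (b),
$$d^0<\frac1{1+3a^2}<\frac1{1+a^2}=\operatorname{Re}\frac1{\mu_1}<\frac1{\mu_2}.$$
Hence $|m_0|=1$ and $m_0\ne1$, while $|m_2|<1$ and, in case (b), $|m_1|<1$. The derivative $DF_1(\omega^0)$ multiplies $u$ by $m_1/m_0$ and $t$ by $m_2$. It is a strict contraction on $(\omega^0)^\perp$.

Apply the implicit function theorem on the unit sphere of $V$. For small $\varepsilon$ and $\lambda$ near $1$, it gives a fixed unit vector $\omega(\lambda)$ of $F_\lambda$ near $\omega^0$, smooth in both parameters. Write $\omega=\omega(1)$. By continuity,
$$\|DF_1(\omega)|_{\omega^\perp}\|<1. \tag{14}$$

For $\varepsilon>0$, this fixed vector has two further properties.

First, its last coordinate $t(\lambda)$ is positive. Indeed, $R_\lambda$ leaves that coordinate unchanged, so the last coordinate of $\eta$ vanishes. This says that
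$$(1-\lambda a)t(\lambda)=\lambda\varepsilon\,\partial_t\varphi(\omega(\lambda))>0.$$

Second, in case (b) its projected point $y$ is nonzero. We have $R_1(\omega)=(mu,mz,t)$ with $m$ near $m_0$, so $m\ne1$. If $y=0$, the first coordinate of $\eta=v+Ay$ vanishes. Then $mu=u$, so $u=0$. But (12) now gives $y=(\varepsilon z,0,0)\ne0$, a contradiction.

Let $W\subset V$ be a narrow open cone about $\omega$. In case (b), choose it so that $\|y\|/\|w\|$, computed from (12), is bounded away from zero on $W$ for $\lambda$ near $1$.

**The update (PC).** Take $N=8$ and $q=e$. If $\|w_{n_0}\|<1$ and $n_0$ is large, then (3) and (11) give $\|w_n\|\le2$ for all $n\ge n_0$. By (11), (13) and the properties of $\Pi$, the sequence $\{\Pi w_n\}$ satisfies (7) with a fixed $K$. In view of (14) and $\langle e,\omega\rangle>0$, Lemma 3.3 applies with $P=1$. This proves the theorem for (PC).

**The update (SE).** Put $Q(\lambda)=\langle v^0,R_\lambda(w)\rangle$ at $w=\omega(\lambda)$. At $\varepsilon=0$, we have $v^0=\eta$ and $Q(1)=-\operatorname{Re}\mu_0<0$. So $Q(\lambda)<0$ for small $\varepsilon$ and $\lambda$ near $1$. Choose
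$$N=-Q(1)/t(1),$$
and note that $N\to\infty$ as $\varepsilon\to0$.

The point projected in (SE) is $(w-\gamma d\eta)+\gamma dv$, and the half-space is $\{x:\langle v,x\rangle\le0\}$. For large $N$, $w$ near $\omega^0$ and $\gamma$ near $2$, this point lies outside the half-space. The update is therefore $P_{v^\perp}(w-\gamma d\eta)$. Define
$$\psi_\lambda(w)=\frac{\langle R_\lambda(w),v\rangle}{\|v\|},\qquad \widetilde F_\lambda(w)=\Pi\Big(R_\lambda(w)-\psi_\lambda(w)\frac v{\|v\|}\Big).$$
Then (8) holds for $\widetilde F_\lambda$. On the ray $w=r\omega(\lambda)$,
$$\langle R_\lambda(w),v\rangle=r^2Q(\lambda)+r\lambda Nt(\lambda). \tag{15}$$
Thus $\bar w(\lambda)=-\lambda Nt(\lambda)Q(\lambda)^{-1}\omega(\lambda)$ is a smooth curve of fixed points of $\widetilde F_\lambda$, with $\bar w(1)=\omega$.

We verify the hypotheses of Lemma 3.4. Condition (i) is $t(1)>0$.

For (ii), let $\varepsilon\to0$. Then $v/\|v\|\to e$ in $C^1$ near $\omega^0$. So $\widetilde F_1$ converges in $C^1$ to $\Pi P_{e^\perp}R_1$, with $R_1$ taken at $\varepsilon=0$. The derivative of this limit at $\omega^0$ multiplies $u$ by $m_1/m_0$ and $t$ by $0$. Hence (ii) holds for small $\varepsilon$, which we now fix.

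For (iii), suppose that $D\widetilde F_1(\omega)f=f\ne0$ and $D\psi_1(\omega)f=0$. Since $\psi_1(\omega)=0$, it follows that $DF_1(\omega)f=f$. The map $DF_1(\omega)$ fixes $\omega$ and preserves $\omega^\perp$, so (14) forces $f$ to be a multiple of $\omega$. However, the $r$-derivative of (15) at $r=\lambda=1$ is $Q(1)\ne0$. This contradicts $D\psi_1(\omega)f=0$.

Finally, take $q=\Lambda e$. By (11) and (13), for large $n_0$ and as long as $\Pi w_n$ is near $\omega$,
$$\|\Pi w_{n+1}-\widetilde F_{\lambda_n}(\Pi w_n)-\theta_{n+1}\Lambda e\|+|\lambda_{n+1}-\lambda_n|\le K\theta_{n+1},$$
with $K$ independent of $\Lambda$. Choose $\Lambda$ by Lemma 3.4, applied to a small neighbourhood of $\omega$ in $W$. If $n_0$ is large and $\Pi w_{n_0}\in\operatorname{int}\Omega_1$, then $\Pi w_n\in\Omega_{\lambda_n}$ for every $n\ge n_0$. This proves the theorem for (SE). ∎

Theorems 3.1 and 3.2 together give the threshold.

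**Corollary 3.1.** *Suppose that (C3)–(C7) hold and $(2-\gamma_n)/\theta_n\to\ell\in[0,\infty]$. For either update, the following are equivalent:*

*(i) $\ell=\infty$;*

*(ii) $x_n\to x^*$ for every problem satisfying (C1) and (C2), every starting index and every initial pair;*

*(iii) the same holds for all planar problems in which $A$ is the Lipschitz gradient of a strongly convex function.*

For example, take $\theta_n=1/(n+1)$ and $\gamma_n=2-(n+1)^{-r}$ with $r\ge0$. These statements then hold exactly when $r<1$.

### 3.3. The update (SE) for affine operators

The operators in Theorem 3.2 are nonlinear. For an important class of affine operators, the half-space projection makes the margin unnecessary.

**Theorem 3.3.** *Let $Ax=Gx+A0$, where $G$ is bounded, linear and cocoercive. Suppose that (C1) and (C3)–(C6) hold, and that $I-\lambda_\infty G$ has a bounded inverse. Then the update (SE) gives $x_n\to x^*$. In particular, this holds for $\gamma_n\equiv2$.*

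*Proof.* Fix $P$, and consider any sequence of blocks $\mathcal I=\{m,\dots,m+P-1\}$, with $m\to\infty$, on which $\max_{n\in\mathcal I}D_n\to0$. We claim that eventually
$$\sum_{n\in\mathcal I}\|s_n\|^2\le K, \tag{16}$$
where $K$ does not depend on $P$ or on the blocks.

With $p=x^*$, every term subtracted in (3) is nonnegative, so each tends to zero on these blocks. Moreover,
$$\langle Ay_n,y_n-x^*\rangle\ge c\|Ay_n-Ax^*\|^2+\langle Ax^*,y_n-x^*\rangle,$$
and both terms on the right are nonnegative. Using (2) and (C5), we obtain for $n\in\mathcal I$
$$Ay_n-Ax^*\to0,\qquad \langle Ax^*,y_n-x^*\rangle\to0,\qquad \langle v_n,y_n-x_{n+1}\rangle\to0,$$
and
$$w_{n+1}=x_{n+1}+o(1)=w_n-2d_n\eta_n+o(1). \tag{17}$$
When $n$ and $n+1$ both lie in $\mathcal I$, identity (4) becomes
$$\lambda_\infty\langle Ax^*,s_{n+1}\rangle=-d_n\|\eta_n\|^2+o(1).$$
Since $A$ is affine, $\eta_{n+1}=(I-\lambda_\infty G)s_{n+1}+o(1)$. With $g=\lambda_\infty(I-\lambda_\infty G^*)^{-1}Ax^*$, it follows that
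$$\langle g,\eta_{n+1}\rangle=-d_n\|\eta_n\|^2+o(1).$$
Applying (17) at $n+1$, and then (2), we find
$$\langle g,w_{n+2}-w_{n+1}\rangle=2d_{n+1}d_n\|\eta_n\|^2+o(1)\ge\tfrac12(1-\kappa)^2\|s_n\|^2+o(1).$$
The left side telescopes. Since $\{w_n\}$ and $\{s_n\}$ are bounded, (16) follows.

Given $\varepsilon>0$, take $\delta$ from (6) and $P\ge\bar bK/(\varepsilon\delta^2)$. By (5), Lemma 2.2 applies with
$$c_n=b_n+o(1)-\min\{D_n/\theta_n,\ P\bar b\}.$$
If a block contains an index with $D_n\ge P\bar b\theta_n$, the mean of $c_n$ on it is at most $o(1)$. On the remaining blocks, $\max D_n\to0$. By (16), at most $K/\delta^2$ of their indices have $\|s_n\|>\delta$, so the mean is at most $2\varepsilon+o(1)$. Therefore $\limsup a_n\le2\varepsilon$. ∎

**Remark 3.2.** A bounded linear operator is cocoercive if it is strongly monotone, or if it is self-adjoint and positive semidefinite. This covers convex quadratic minimization over any closed convex set, including the LASSO model of [8]. The spectral condition holds if $\lambda_\infty\|G\|<1$. In finite dimensions, it excludes only finitely many values of $\lambda_\infty$.

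### 3.4. A convergent algorithm at factor two

The ergodic estimate of [4] controls averages of $y_n$, whereas (5) involves $w_n$. We remove this mismatch by putting the attraction to the origin into the operator and anchoring the iterate at the last projected point. Anchoring through regularization of the operator is developed for other methods in [18], and other moving anchors appear in [19].

---

**Algorithm 3.1** Relaxation factor two with a relocated anchor

**Initialization:** As in Algorithm 1.1, with an arbitrary $y_0\in\mathcal H$.

**Step 1.** Set $w_n=(1-\theta_n)\big(x_n+\tau_n(x_n-x_{n-1})\big)+\theta_ny_{n-1}$.

**Step 2.** Put $A_n=A+(\theta_n/\lambda_n)I$. Set $y_n=P_C(w_n-\lambda_nA_nw_n)$ and $s_n=w_n-y_n$. Update $\lambda_n$ by (1), using $A$.

**Step 3.** Perform Step 3 of Algorithm 1.1 with $A_n$ in place of $A$ and with $\gamma_n=2$.

---

No additional projection or evaluation of $A$ is needed.

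**Theorem 3.4.** *Let $A$ be monotone and Lipschitz, and suppose that (C1), (C3), (C4) and (C6) hold. For both updates, the sequences $\{x_n\}$ and $\{y_n\}$ of Algorithm 3.1 converge strongly to $x^*$.*

*Proof.* Lemma 3.1(i) gives $\|s_n-\eta_n\|\le(\kappa+\theta_n)\|s_n\|$. Hence $\frac12\le d_n\le\bar d$ for large $n$ and some constant $\bar d$. Lemma 3.2, applied to $A_n$, yields
$$\|x_{n+1}-p\|^2\le\|w_n-p\|^2-4d_n\langle\lambda_nAy_n+\theta_ny_n,\ y_n-p\rangle\qquad(p\in C). \tag{18}$$
In this proof, put $a_n=\|w_n-x^*\|^2$, $Y_n=\|y_n-x^*\|$ and $b_n=\langle x^*,x^*-y_n\rangle$. Taking $p=x^*$ gives
$$\|x_{n+1}-x^*\|^2\le a_n-4d_n\theta_n(Y_n^2-b_n).$$
By convexity and $(X+\epsilon)^2\le(1+\epsilon)X^2+\epsilon+\epsilon^2$,
$$a_{n+1}\le t_n\|x_{n+1}-x^*\|^2+\theta_{n+1}Y_n^2+o(\theta_n),$$
where $t_n=(1-\theta_{n+1})(1+\epsilon_{n+1})=1-\theta_n+o(\theta_n)$. Since $4d_n\ge2$, for large $n$ we get
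$$a_{n+1}\le\big(1-\tfrac12\theta_n\big)a_n+\theta_n\big(4t_nd_nb_n-\tfrac12Y_n^2+o(1)\big). \tag{19}$$
The last bracket is bounded above because $b_n\le\|x^*\|Y_n$. Thus $\{w_n\}$ is bounded. So are $\{y_n\}$ and $\{x_n\}$, and $w_n-x_n\to0$.

Given $\varepsilon>0$, use Lemma 2.1 to choose $p=p_\alpha$ with $|\langle p,p-y_n\rangle-b_n|\le\varepsilon$ for all $n$. By monotonicity,
$$\langle Ay_n,y_n-p\rangle\ge\langle Ap,y_n-p\rangle\ge\alpha\langle p,p-y_n\rangle\ge\alpha(b_n-\varepsilon).$$
Now (18) gives
$$4\alpha\lambda_\infty d_n(b_n-\varepsilon)\le\|w_n-p\|^2-\|w_{n+1}-p\|^2+o(1).$$
For a sufficiently large fixed $P$, the means of $d_nb_n$ over late blocks of length $P$ are therefore at most $(\bar d+1)\varepsilon$. Lemma 2.2, applied to (19) with the weights $\theta_n/2$, gives $\limsup a_n\le8(\bar d+1)\varepsilon$. Hence $w_n\to x^*$ and $x_n\to x^*$. Finally, $y_n\to P_C(x^*-\lambda_\infty Ax^*)=x^*$. ∎

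## 4. An example separating the two algorithms

The following problem uses the box of [8, Example 4.1] and needs no late start. Let $\bar\lambda$ be the limit of the recursion $\lambda_{n+1}=\xi_n\lambda_n+\rho_n$ from the given $\lambda_1$. Define
$$C=[-2,5]^2,\qquad x^*=(-2,-2),\qquad G=\frac1{16}\begin{pmatrix}4&-5\\8&6\end{pmatrix},$$
$$Ax=\bar\lambda^{-1}\big(G(x-x^*)+(10,10)\big).$$
The symmetric part of $G$ is positive definite, so $x^*$ is the unique solution. The row sums of $G^{\mathsf T}G$ give $\|G\|^2\le108/256<4/9$.

**Theorem 4.1.** *Apply Algorithm 1.1 to this problem with $\gamma_n\equiv2$ and $\nu\in[2/3,1)$, under (C3), (C4) and (C6). With (SE), $x_n\to x^*$ for every initial pair. With (PC), there is a nonempty open set of initial pairs for which $\{x_n\}$ approaches the 3-cycle*
$$x^*+\tfrac2{169}(13,0),\qquad x^*+\tfrac2{169}(-5,12),\qquad x^*+\tfrac2{169}(-5,-12).$$
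*In particular, $\|x_n-x^*\|\to2/13$ for these pairs.*

*Proof.* Rescale so that $\bar\lambda=1$. Since $\|G\|<\nu$, the first term in (1) is never selected, and $\lambda_n\uparrow1$. The assertion for (SE) follows from Theorem 3.3.

For (PC), centre the coordinates at $x^*$, so that the anchor is $q=(2,2)$. The update is $w\mapsto y+R_\lambda(w-y)$, where $R_\lambda(s)$ is the reflection of $s$ in the line orthogonal to $(I-\lambda G)s$, and $R_\lambda(0)=0$. If $\|w\|\le4$ and $\lambda$ is near $1$, both entries of $w-\lambda Aw$ are negative. Then $y=0$, and the update is $R_\lambda(w)$.

Put
$$M=16(I-G)=\begin{pmatrix}12&5\\-8&10\end{pmatrix},\qquad \det M=160.$$
On polar angles, $R_1$ acts by $\arg w\mapsto2\arg(Mw)-\arg w+\pi$. The derivative of this circle map is $2\det M\,\|w\|^2/\|Mw\|^2-1$. Direct calculation gives the following values.

| $w$ | $Mw$ | $R_1(w)$ | Angular derivative |
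|---|---|---|---|
| $(13,0)$ | $(156,-104)$ | $(-5,12)$ | $7/13$ |
| $(-5,12)$ | $(0,160)$ | $(-5,-12)$ | $89/80$ |
| $(-5,-12)$ | $(-120,-80)$ | $(13,0)$ | $8/5$ |

The three unit vectors $\omega_j=w/13$ form a cycle with multiplier $623/650<1$. Their mean is $(1/13,0)$, so $\varrho=2/13$.

Let $U$ be the set given by Lemma 3.3 with $F_\lambda=R_\lambda$ and $K=1$. Let $n_0$ be large and $w_{n_0}\in U$. By (3) and (11), $\|w_n\|\le\|q\|+1<4$ for $n\ge n_0$, so (7) holds. The norms therefore stay away from zero, and the directions return to the cap $Z$ every three steps. Since $R_1^3$ contracts $Z$ and the perturbations tend to zero, the directions converge to the cycle. It follows that
$$\|w_{n+1}\|=(1-\theta_n)\|w_n\|+\theta_n\big(\langle q,\omega_{j(n)}\rangle+o(1)\big),$$
where $j(n)$ runs through $1,2,3$ periodically. Lemma 2.2, applied to $\pm\|w_n\|$ with $P=3$, gives $\|w_n\|\to2/13$.

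It remains to reach $U$ from index $1$. Put $x_0=x_1=x$ and $\Phi(x)=w_{n_0}$. Each $R_{\lambda_n}$ is odd, norm-preserving and Lipschitz, while the points $y_n$ and the inertial terms are bounded independently of $x$. Thus $\Phi$ is continuous and differs by a bounded function from
$$\Big(\prod_{n=1}^{n_0}(1-\theta_n)\Big)\,R_{\lambda_{n_0-1}}\circ\cdots\circ R_{\lambda_1}.$$
This map is odd, and its norm is a positive multiple of $\|x\|$. By Borsuk's theorem, it has odd degree on balls centred at zero. Homotopy invariance of the degree shows that $\Phi$ is onto. The initial pairs with $w_{n_0}\in U$ therefore form a nonempty open set. ∎

## 5. Conclusions

The anchor in the algorithms of [8] does not make the relaxation factor two admissible. Under the hypotheses of Corollary 3.1, both algorithms need exactly the margin $\theta_n=o(2-\gamma_n)$, and strong convexity does not reduce it. For slowly varying weights, the half-space update needs no margin on affine cocoercive problems that satisfy the spectral condition, whereas its twin can cycle. With such weights, relocating the anchor removes the margin for all monotone Lipschitz problems.

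We have not decided whether Algorithm 1.1 converges at factor two for all unconstrained monotone Lipschitz problems, or whether cocoercivity can be replaced by monotonicity in Theorem 3.3. We also leave open whether the late start in Theorem 3.2 and the bound $\nu\ge2/3$ in Theorem 4.1 can be removed.
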